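\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A Short Convergence Proof for Projection-Free\\ Stochastic Simple Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
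\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the main theorem of Cao, Jiang, Abolfazli, Yazdandoost Hamedani and Mokhtari (2023). That theorem states that a conditional gradient method with a random cutting plane solves convex stochastic simple bilevel problems to accuracy $\epsilon$ with $\tilde{\mathcal O}(1/\epsilon^2)$ samples, with high probability. Existing analyses unroll the recursive estimators of the method and apply a concentration theorem for vector martingales. We do neither. Expanding one square shows that the sub-Gaussian bound assumed for the noise passes from each estimation error to the next, so the usual one-line variance induction already gives Gaussian tails. The algorithm, parameters and assumptions are unchanged. The conclusion holds for all iterations at once, has explicit constants, and allows the dimension to be dropped from the bounds. The same argument gives the non-convex and finite-sum guarantees.
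\end{abstract}

\section{Introduction}

Simple bilevel optimization asks for the best point, according to an upper-level objective, among the minimizers of a lower-level objective. When both objectives are known only through samples, the problem reads
\begin{equation}\label{eq:problem}
\min_{\vx\in\mathbb R^d}\ f(\vx)=\E[\tf(\vx,\theta)]
\qquad\text{s.t.}\qquad
\vx\in\argmin_{\vz\in\cZ}\ g(\vz)=\E[\tg(\vz,\xi)],
\end{equation}
with a convex compact set $\cZ$ and a convex function $g$. In the finite-sum version, $\theta$ and $\xi$ are uniform on $n$ values. Cao et al.~\cite{cao} solve \eqref{eq:problem} by a conditional gradient method, SBCGI, which replaces the unknown feasible set by the intersection of $\cZ$ with a random halfspace. Their main result \cite[Theorem~4.4]{cao} concerns convex $f$. It says that, with high probability, both optimality gaps after $t$ iterations are $\tilde{\mathcal O}(t^{-1/2})$, up to the lower-level error of the starting point.

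The hard part of this theorem is probabilistic. The halfspace has to contain a solution at every iteration, which calls for Gaussian tail bounds on recursively defined estimators. The proof in \cite{cao} unrolls each recursion into a weighted martingale, controls a sum of squared products of momentum weights in a separate lemma, and applies an inequality of Jin et al.~\cite{jin} that rests on Lieb's concavity theorem. We show that all three steps can be removed. The noise assumption has the form $\E\exp(\|X\|^2/a^2)\le e$, and a bound of exactly this form can serve as the induction hypothesis.

\begin{table}[ht]
\centering\small
\caption{High-probability analyses of the recursive momentum estimator.}\label{tab:proofs}
\medskip
\begin{tabular}{llll}
\toprule
Reference & Noise & Error recursion & Probabilistic tool\\
\midrule
\cite{xie} & bounded & unrolled & Pinelis's inequality \cite{pinelis}\\
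\cite{cao} & sub-Gaussian & unrolled & matrix concentration \cite{jin}\\
\cite{giang} & sub-Gaussian & as in \cite{cao} & \cite[Lemma 4.1]{cao}\\
\cite{luo} & sub-Gaussian & unrolled & vector Freedman inequality\\
\midrule
\textbf{This paper} & sub-Gaussian & one step & Jensen, Cauchy--Schwarz, Markov\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.} We reprove the guarantees of \cite{cao} without using any of its lemmas or any concentration theorem.
\begin{itemize}
\item (Stochastic setting) Theorem~\ref{thm:main} contains the main theorem of \cite{cao}. Its entire proof is Appendices~\ref{app:lemmas} and~\ref{app:main}. It holds uniformly in time, needs no factor $\log d$, and does not need the sample functions $\tg(\cdot,\xi)$ to share a Lipschitz constant. Theorem~\ref{thm:nc} derives the non-convex guarantee from the same lemmas.
\item (Finite-sum setting) For this case \cite{cao} imports a second martingale inequality, from \cite{pinelis}. Our one-step inequality replaces it as well and recovers the original constants (Theorem~\ref{thm:fs}).
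\end{itemize}

\subsection{Related work}

\noindent\textbf{Projection-free simple bilevel methods.} The cutting-plane method is due to Jiang et al.~\cite{jiang} in the deterministic case and to \cite{cao} in the stochastic case. The deterministic part of our proof, Lemma~\ref{lem:step}, is a condensed form of their argument (see \cite[Lemmas~4.3 and~B.2]{cao}). Giang-Tran et al.~\cite{giang} avoid the cutting plane at the price of slower rates, and rely on \cite{cao} for the one-sample estimator bound.

\medskip\noindent\textbf{Recursive estimators.} The two estimators considered here are STORM \cite{storm} and SPIDER \cite{spider}. In mean square, STORM is analyzed by a one-step recursion \cite{storm,zhang}, which is the model for our proof. The high-probability analyses that we know of are listed in Table~\ref{tab:proofs}. The most recent, by Luo et al.~\cite{luo}, is dimension-free and more general than ours, since it covers smooth normed spaces and random resets. It goes through cumulative momentum products and a vector-valued Freedman inequality. Our condition \eqref{eq:noise} appears there as an assumption.

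\medskip\noindent\textbf{Exponential moments.} Dimension-free tail bounds for vector martingales are classical \cite{pinelis,jn}, and we claim no new concentration phenomenon. The idea of propagating the exponential moment of a squared distance one step at a time comes from the analysis of stochastic gradient descent by Harvey et al.~\cite[Section~4]{harvey}; Cutler et al.~\cite{cutler} use a sub-Gaussian version. These are the closest antecedents of Lemma~\ref{lem:pyth}, and the scalar bound \eqref{eq:scalar} in its proof is standard \cite{njls}. Our contribution is to cast this idea as a Pythagorean inequality for the norm in which the noise is assumed bounded, and to show that it replaces all the concentration arguments of \cite{cao}.

\section{Preliminaries}

\subsection{Motivating examples}

\noindent\textit{Example 1: The variance of a moving average.} Let $X_t=(1-\alpha)X_{t-1}+Y_t$, where $0<\alpha\le1$ and $Y_t$ is conditionally centered with $\E\|Y_t\|^2\le\alpha^2$. If $\E\|X_{t-1}\|^2\le\alpha$, then Pythagoras' theorem gives $\E\|X_t\|^2\le(1-\alpha)^2\alpha+\alpha^2\le\alpha$. No products of weights appear. We will run this same induction with a sub-Gaussian norm in place of the $L^2$ norm.

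\medskip\noindent\textit{Example 2: Gaussian linear noise.} Let $\cZ=[0,1]$ and $\tg(x,\xi)=\xi x$, with $\xi$ standard normal. Assumption~\ref{as:g} below holds with $\sigma_g=\sigma_l=2$, but the functions $\tg(\cdot,\xi)$ have no common Lipschitz constant. So the constant $L_l$ of \cite[Remark~2.1]{cao} need not exist uniformly in $\xi$. Our proofs for the stochastic setting do not use it.

\subsection{Assumptions and definitions}

We work under the assumptions of \cite{cao}. Norms of vectors are Euclidean and the constants below are positive. The sample functions are continuously differentiable near $\cZ$, their values and gradients are unbiased, and each sample is drawn independently of the past.

\begin{assumption}\label{as:Z}
The set $\cZ$ is convex and compact, and its diameter is at most $D$.
\end{assumption}

\begin{assumption}\label{as:f}
Every $\nabla\tf(\cdot,\theta)$ is $L_f$-Lipschitz on $\cZ$, and for all $\vx\in\cZ$,
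\[
\E\exp\big(\|\nabla\tf(\vx,\theta)-\nabla f(\vx)\|^2/\sigma_f^2\big)\le e.
\]
\end{assumption}

\begin{assumption}\label{as:g}
The function $g$ is convex, every $\nabla\tg(\cdot,\xi)$ is $L_g$-Lipschitz on $\cZ$, and for all $\vx\in\cZ$,
\[
\E\exp\big(\|\nabla\tg(\vx,\xi)-\nabla g(\vx)\|^2/\sigma_g^2\big)\le e,
\qquad
\E\exp\big(|\tg(\vx,\xi)-g(\vx)|^2/\sigma_l^2\big)\le e.
\]
\end{assumption}

Let $g^*$ and $\cX_g^*$ be the minimum and the set of minimizers of $g$ on $\cZ$. Let $\vx^*$ solve \eqref{eq:problem}, and put $f^*=f(\vx^*)$ and $\underline f=\min_{\cZ}f$. For non-convex $f$, progress is measured by the Frank--Wolfe gap $\cG(\vx)=\max_{\vz\in\cX_g^*}\langle\nabla f(\vx),\vx-\vz\rangle$.

\begin{definition}
The sub-Gaussian norm of a random vector $X$ is
\[
\|X\|_\psi=\inf\{a>0:\ \E\exp(\|X\|^2/a^2)\le e\}.
\]
\end{definition}

It obeys the triangle inequality because $\vx\mapsto\exp(\|\vx\|^2)$ is convex. If $\|X\|_\psi\le a$, then Jensen's and Markov's inequalities give, respectively,
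\begin{align}
\E e^{\lambda\|X\|^2}&\le e^{\lambda a^2} &&\text{for }0\le\lambda a^2\le1,\label{eq:jensen}\\
\mathbb P(\|X\|>au)&\le e^{1-u^2} &&\text{for }u\ge0.\label{eq:markov}
\end{align}

\section{Algorithms}

We recall the two methods of \cite{cao}. As in the algorithms stated there, the input includes a point $\vx_0\in\cZ$ with $g(\vx_0)-g^*\le\epsilon_g/2$, together with the value $g(\vx_0)$.

\medskip\noindent\textbf{Conditional gradient step over a random set.} At iteration $t\ge0$, both methods form estimates $\widehat{\nabla f}_t$, $\widehat{\nabla g}_t$, $\hat g_t$ of $\nabla f(\vx_t)$, $\nabla g(\vx_t)$, $g(\vx_t)$. Given a margin $K_t$ and a stepsize $\gamma_{t+1}\in[0,1]$, they set
\begin{gather*}
\cX_t=\big\{\vs\in\cZ:\ \hat g_t+\langle\widehat{\nabla g}_t,\vs-\vx_t\rangle\le g(\vx_0)+K_t\big\},\\
\vs_t\in\argmin_{\vs\in\cX_t}\,\langle\widehat{\nabla f}_t,\vs\rangle,
\qquad
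\vx_{t+1}=(1-\gamma_{t+1})\vx_t+\gamma_{t+1}\vs_t.
\end{gather*}
The minimizer is chosen measurably. If $\cX_t$ is empty we put $\vs_t=\vx_t$; this never happens on the events in our theorems.

\medskip\noindent\textbf{Recursive estimators.} Let $h$ be any of $\nabla f$, $\nabla g$, $g$, and let $\vv_t$ be the estimate of $h(\vx_t)$. Write $H_t$ for the sampled version of $h$ at iteration $t$, that is, $\nabla\tf(\cdot,\theta_t)$, $\nabla\tg(\cdot,\xi_t)$ or $\tg(\cdot,\xi_t)$. The method SBCGI uses STORM:
\begin{equation}\label{eq:storm}
\vv_0=H_0(\vx_0),\qquad \vv_t=H_t(\vx_t)+(1-\alpha_t)\big(\vv_{t-1}-H_t(\vx_{t-1})\big).
\end{equation}
The three estimators share the weights $\alpha_t$, as they do in the theorems of \cite{cao}. The finite-sum method SBCGF uses SPIDER. It sets $\vv_t=h(\vx_t)$ when $q$ divides $t$. Otherwise it sets $\vv_t=\vv_{t-1}+H_t(\vx_t)-H_t(\vx_{t-1})$, where $H_t$ is now an average over $S$ independent uniform samples.

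\section{Convergence analysis}

This section states the results; the proofs are in the appendix. Throughout, Assumptions~\ref{as:Z}--\ref{as:g} hold and $\delta\in(0,1)$.

\subsection{High probability bounds for the estimators}

The following inequality is our substitute for martingale concentration.

\begin{lemma}[Pythagorean inequality]\label{lem:pyth}
Let $\cF$ be a $\sigma$-field, and let $a\ge0$ and $b>0$ be constants. Suppose that $X$ is $\cF$-measurable with $\|X\|_\psi\le a$, and that $\E[Y\mid\cF]=0$ and $\E[\exp(\|Y\|^2/b^2)\mid\cF]\le e$. Then
\[
\|X+Y\|_\psi^2\le a^2+9b^2.
\]
\end{lemma}

The estimators enter the analysis only through the two errors
\[
E_t^f=D\|\widehat{\nabla f}_t-\nabla f(\vx_t)\|,
\qquad
E_t^g=|\hat g_t-g(\vx_t)|+D\|\widehat{\nabla g}_t-\nabla g(\vx_t)\|.
\]
With $\bar t=\max\{t,1\}$, define
\[
B_f=\sigma_fD+2L_fD^2,\qquad B_g=\sigma_l+2\sigma_gD+2L_gD^2,\qquad \zeta_t=\sqrt{2\log(6\bar t/\delta)}.
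\]
Lemma~\ref{lem:pyth} and the induction of Example~1 give the next bound.

\begin{lemma}\label{lem:storm}
Run SBCGI for $T\le\infty$ iterations with $\alpha_t=(t+1)^{-\omega}$, $\omega\in(0,1]$, and $\gamma_t\le\alpha_t$. With probability at least $1-\delta$, for all $0\le t<T$,
\[
E_t^f\le3B_f\zeta_t\sqrt{\alpha_t}
\qquad\text{and}\qquad
E_t^g\le3B_g\zeta_t\sqrt{\alpha_t}.
\]
\end{lemma}

In the finite-sum setting there are finitely many functions $\tg(\cdot,\xi)$, so they do have a common Lipschitz constant $L_l$ on $\cZ$.

\begin{lemma}\label{lem:spider}
Run SBCGF for $T$ iterations with $S=q$ and a constant stepsize $\gamma$, and let $\zeta'=\sqrt{\log(12T/\delta)}$. With probability at least $1-\delta$, for all $0\le t<T$,
\[
E_t^f\le4L_fD^2\gamma\zeta'
\qquad\text{and}\qquad
E_t^g\le4D(L_l+L_gD)\gamma\zeta'.
\]
\end{lemma}

\subsection{Convergence and complexity in the stochastic setting}

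\begin{theorem}[Stochastic setting, convex upper level]\label{thm:main}
Let $f$ be convex. Run SBCGI with $\alpha_t=\gamma_t=1/(t+1)$ and $K_t=\kappa_t/\sqrt{t+1}$, where $(\kappa_t)$ is any nondecreasing sequence with $\kappa_t\ge3B_g\zeta_t$. With probability at least $1-\delta$, simultaneously for all $t\ge0$,
\[
g(\vx_t)-g^*\le\frac{6\kappa_t}{\sqrt{t+1}}+\frac{\epsilon_g}{2},
\qquad
f(\vx_t)-f^*\le\frac{8B_f\zeta_t}{\sqrt{t+1}}+\frac{f(\vx_0)-f^*}{t+1}.
\]
\end{theorem}

Let us check that this contains \cite[Theorem~4.4]{cao}. The margin used there corresponds to
\[
\kappa_t=c\Big[\big(2L_lD+\tfrac32\sigma_l\big)\sqrt{2\log(6\bar t/\delta)}
+D\big(2L_gD+\tfrac32\sigma_g\big)\sqrt{2\log(6\bar td/\delta)}\Big],
\]
where $c$ is an unspecified absolute constant, and we write $\bar t$ for $t$ so that $K_0$ is defined. Put $A=2L_lD+\frac32\sigma_l+2L_gD^2+\frac32\sigma_gD$ and $\zeta=\sqrt{\log(6\bar td/\delta)}$. Then $cA\zeta_t\le\kappa_t\le\sqrt2\,cA\zeta$, and $A\ge\frac34B_g$ whatever the value of $L_l\ge0$. Hence Theorem~\ref{thm:main} applies for every $c\ge4$ and gives
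\[
g(\vx_t)-g^*\le\frac{C_1\zeta}{\sqrt{t+1}}+\frac{\epsilon_g}{2},
\qquad
f(\vx_t)-f^*\le\frac{C_2\zeta}{\sqrt{t+1}}+\frac{f(\vx_0)-f^*}{t+1},
\]
with $C_1=6\sqrt2\,cA$ and $C_2=8\sqrt2\,B_f$. For $t\ge1$ these are the original bounds without their additional terms $L_gD^2\log t/(t+1)$ and $L_fD^2\log t/(t+1)$. As in \cite[Appendix~C.1]{cao}, $C_1$ and $C_2$ depend only on $D$ and on the Lipschitz and noise constants.

The smaller choice $\kappa_t=3B_g\zeta_t$ removes $d$. It gives $f(\vx_t)-f^*\le\epsilon_f$ and $g(\vx_t)-g^*\le\epsilon_g$ after $\mathcal O(\epsilon^{-2}\log(1/(\delta\epsilon)))$ iterations and samples, where $\epsilon=\min\{\epsilon_f,\epsilon_g\}$.

\begin{theorem}[Stochastic setting, non-convex upper level]\label{thm:nc}
Run SBCGI for $T\ge2$ iterations with $\alpha_t=(t+1)^{-2/3}$, $\gamma_t=(T+1)^{-2/3}$ and $K_t=\kappa(t+1)^{-1/3}$, where $\kappa\ge3B_g\zeta_T$. With probability at least $1-\delta$, some $t^*\in\{0,\dots,T-1\}$ satisfies
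\[
g(\vx_{t^*})-g^*\le\frac{7\kappa}{(T+1)^{1/3}}+\frac{\epsilon_g}{2},
\qquad
\cG(\vx_{t^*})\le\frac{f(\vx_0)-\underline f+22B_f\zeta_T}{(T+1)^{1/3}}.
\]
\end{theorem}

In \cite[Theorem~4.5]{cao}, $\kappa$ is the above $\kappa_T$ with $\frac32$ replaced by the larger number $3^{2/3}/(3^{2/3}-1)$. So $c\ge4$ suffices again, and the $\tilde{\mathcal O}(\epsilon^{-3})$ sample complexity follows.

\begin{remark}
We take $t^*$ in the second half of the run. In \cite[Appendix~C.2]{cao} the lower-level bound is asserted for every iterate, but the recursion used there gives only order $T^{-2/9}$ when $t\approx T^{2/3}$. We exclude $T=1$ because it forces $t^*=0$, and then the bound on $\cG$ can fail for $g=0$ and a steep linear $f$.
\end{remark}

\subsection{Convergence and complexity in the finite-sum setting}

\begin{theorem}[Finite-sum setting]\label{thm:fs}
Run SBCGF for $T$ iterations with $S=q$, a constant stepsize $\gamma$, and $K_t=4D(L_l+L_gD)\gamma\zeta'$. With probability at least $1-\delta$,
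\[
g(\vx_t)-g^*\le\big(8D(L_l+L_gD)\zeta'+L_gD^2\big)\gamma+\frac{\epsilon_g}{2}
\qquad\text{for all }t\le T,
\]
and the following statements hold.
\begin{itemize}
\item[(i)] If $f$ is convex and $\gamma=(\log T)/T$, then $f(\vx_T)-f^*\le\big(f(\vx_0)-f^*+5L_fD^2\zeta'\log T\big)/T$.
\item[(ii)] If $\gamma=1/\sqrt T$, then $\min_{0\le t<T}\cG(\vx_t)\le\big(f(\vx_0)-\underline f+5L_fD^2\zeta'\big)/\sqrt T$.
\end{itemize}
\end{theorem}

For $S=q=\sqrt n$ these are \cite[Theorems~4.6 and~4.7]{cao}, with the same margins and constants. An iteration then costs $\mathcal O(\sqrt n)$ samples on average. After the first full pass, the totals are $\tilde{\mathcal O}(\sqrt n/\epsilon)$ and $\tilde{\mathcal O}(\sqrt n/\epsilon^2)$, respectively.

\newpage
\appendix
\section*{Appendix}

\section{Supporting lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:pyth}}

Rescale so that $a^2+9b^2=1$, and write $\E'$ for $\E[\,\cdot\mid\cF]$. Every $\cF$-measurable vector $\vv$ satisfies
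\begin{equation}\label{eq:scalar}
\E'e^{\langle\vv,Y\rangle}\le e^{b^2\|\vv\|^2}.
\end{equation}
Indeed, if $b\|\vv\|\le1$, combine the inequality\footnote{For $u\le1$ we have $e^u\le1+u+u^2\le u+e^{u^2}$, and for $u\ge1$ we have $e^u\le e^{u^2}$.} $e^u\le u+e^{u^2}$ with $\E'Y=0$ and \eqref{eq:jensen}. If $b\|\vv\|>1$, then $\langle\vv,Y\rangle\le\frac12b^2\|\vv\|^2+\frac12\|Y\|^2/b^2$ and \eqref{eq:jensen} give the smaller bound $e^{(b^2\|\vv\|^2+1)/2}$.

Now expand the square and apply Cauchy--Schwarz, followed by \eqref{eq:scalar} and \eqref{eq:jensen}:
\begin{equation}\label{eq:square}
\E'e^{\|X+Y\|^2}
\le e^{\|X\|^2}\big(\E'e^{4\langle X,Y\rangle}\big)^{1/2}\big(\E'e^{2\|Y\|^2}\big)^{1/2}
\le e^{(1+8b^2)\|X\|^2+b^2}.
\end{equation}
Since $(1+8b^2)a^2\le a^2+8b^2\le1$, we may apply \eqref{eq:jensen} to $X$. This gives $\E e^{\|X+Y\|^2}\le e^{a^2+9b^2}=e$.\qed

\subsection{Proof of Lemma~\ref{lem:storm}}

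For each of the three estimators, the noise $N_t=H_t-h$ satisfies, at fixed $\vx,\vy\in\cZ$,
\begin{equation}\label{eq:noise}
\|N_t(\vx)\|_\psi\le\sigma,\qquad \|N_t(\vx)-N_t(\vy)\|_\psi\le M\|\vx-\vy\|.
\end{equation}
For the two gradients, the assumptions give this with $(\sigma,M)=(\sigma_f,2L_f)$ and $(\sigma_g,2L_g)$. For the function value it holds with $(\sigma,M)=(\sigma_l,\sigma_g)$ by Jensen's inequality, because $N_t(\vx)-N_t(\vy)$ is the average of $\langle\nabla N_t(\vz),\vx-\vy\rangle$ over $\vz\in[\vy,\vx]$, and $\|\nabla N_t(\vz)\|_\psi\le\sigma_g$.

Put $B=\sigma+MD$. By \eqref{eq:storm}, the error $X_t=\vv_t-h(\vx_t)$ obeys
\[
X_t=(1-\alpha_t)X_{t-1}+Y_t,\qquad Y_t=\alpha_tN_t(\vx_{t-1})+\big(N_t(\vx_t)-N_t(\vx_{t-1})\big).
\]
The samples drawn before iteration $t$ determine $X_{t-1}$, $\vx_{t-1}$ and $\vx_t$, and $\|\vx_t-\vx_{t-1}\|\le\alpha_tD$. Given these samples, $Y_t$ is therefore centered, with sub-Gaussian norm at most $\alpha_tB$ by \eqref{eq:noise}.

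We claim that $\|X_t\|_\psi^2\le9B^2\alpha_t$. This holds for $t=0$, since $\alpha_0=1$. If it holds for $t-1$, Lemma~\ref{lem:pyth} gives
\[
\|X_t\|_\psi^2\le9B^2\big[(1-\alpha_t)^2\alpha_{t-1}+\alpha_t^2\big]\le9B^2\big[(1-\alpha_t)\alpha_t+\alpha_t^2\big]=9B^2\alpha_t.
\]
Here we used $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, which is the inequality $(t+1)^\omega\le t^\omega+1$.

Hence $\|E_t^f\|_\psi\le3B_f\sqrt{\alpha_t}$ and, by the triangle inequality, $\|E_t^g\|_\psi\le3B_g\sqrt{\alpha_t}$. By \eqref{eq:markov}, the probability that some bound in the lemma fails is at most $2\sum_{t\ge0}e^{1-\zeta_t^2}=\frac{e}{18}\big(1+\frac{\pi^2}{6}\big)\delta^2<\delta$.\qed

\subsection{Progress in one step}

\begin{lemma}\label{lem:step}
Suppose that $E_t^g\le K_t$. Write $\gamma=\gamma_{t+1}$, $r_t^g=2K_t+\frac12L_gD^2\gamma$ and $r_t^f=E_t^f+\frac12L_fD^2\gamma$. Then every $\vz\in\cZ$ with $g(\vz)\le g(\vx_0)$ lies in $\cX_t$, and
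\begin{align}
g(\vx_{t+1})&\le(1-\gamma)g(\vx_t)+\gamma g(\vx_0)+\gamma r_t^g,\label{eq:gstep}\\
f(\vx_{t+1})&\le f(\vx_t)+\gamma\langle\nabla f(\vx_t),\vz-\vx_t\rangle+\gamma r_t^f.\label{eq:fstep}
\end{align}
\end{lemma}

\begin{proof}
On $\cZ$, the affine function defining $\cX_t$ is within $E_t^g\le K_t$ of the tangent $\ell(\vs)=g(\vx_t)+\langle\nabla g(\vx_t),\vs-\vx_t\rangle$. Since $\ell(\vz)\le g(\vz)\le g(\vx_0)$, we get $\vz\in\cX_t$. Since $\vs_t\in\cX_t$, we get $\ell(\vs_t)\le g(\vx_0)+2K_t$. The choice of $\vs_t$ gives $\langle\widehat{\nabla f}_t,\vs_t-\vz\rangle\le0$, so $\langle\nabla f(\vx_t),\vs_t-\vz\rangle\le E_t^f$. Insert these bounds into the smoothness inequality
\[
\phi(\vx_{t+1})\le\phi(\vx_t)+\gamma\langle\nabla\phi(\vx_t),\vs_t-\vx_t\rangle+\tfrac12L_\phi D^2\gamma^2,
\qquad\phi\in\{g,f\}.\qedhere
\]
\end{proof}

\section{Proofs of the theorems for SBCGI}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

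On the event of Lemma~\ref{lem:storm} we have $E_k^g\le K_k$ for all $k$, so Lemma~\ref{lem:step} applies at every step. As $\gamma_{k+1}\le\sqrt{\alpha_k}$ and $\zeta_k\ge1$, its remainders satisfy
\begin{equation}\label{eq:rem}
r_k^g\le3K_k,\qquad r_k^f\le4B_f\zeta_k\sqrt{\alpha_k}.
\end{equation}
For the \textbf{lower level}, let $u_k=g(\vx_k)-g(\vx_0)$ and $R_k=3\kappa_k$, and use \eqref{eq:gstep}. For the \textbf{upper level}, let $u_k=f(\vx_k)-f^*$ and $R_k=4B_f\zeta_k$, and use \eqref{eq:fstep} with $\vz=\vx^*$ and the convexity of $f$. Since $\gamma_{k+1}=1/(k+2)$, both inequalities read
\[
(k+2)u_{k+1}\le(k+1)u_k+R_k/\sqrt{k+1}.
\]
The sequence $R_k$ is nondecreasing, so summing over $k<t$ gives $(t+1)u_t\le u_0+2R_t\sqrt{t+1}$. This is the upper-level bound. The lower-level bound follows because there $u_0=0$ and $g(\vx_0)-g^*\le\epsilon_g/2$.\qed

\subsection{Proof of Theorem~\ref{thm:nc}}

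Work on the event of Lemma~\ref{lem:storm}, where Lemma~\ref{lem:step} and \eqref{eq:rem} again hold for $k<T$. Let $\gamma=(T+1)^{-2/3}$ and $m=\lceil T/2\rceil$. Since $T\ge2$, we have $\gamma\le\frac12$ and $(T+1)/3\le m\le T-1$. Choose $t^*$ to minimize $\cG(\vx_t)$ over $m\le t\le T-1$.

For the \textbf{lower level}, \eqref{eq:gstep} gives, for every $t$ in this range,
\[
g(\vx_t)-g(\vx_0)\le\sum_{k<t}\gamma(1-\gamma)^{t-1-k}\,3K_k
\le\frac1t\sum_{k<t}3K_k\le\frac{9\kappa}{2t^{1/3}}\le\frac{7\kappa}{(T+1)^{1/3}}.
\]
The second step is Chebyshev's sum inequality: the weights increase in $k$ and sum to at most one, while $K_k$ decreases.

For the \textbf{upper level}, put $u_t=f(\vx_t)-f^*$, $\Delta=f(\vx_0)-\underline f$, $\Lambda=\frac12L_fD^2$ and $R=4B_f\zeta_T$. By smoothness, $\langle\nabla f(\vx_t),\vx_t-\vz\rangle$ is within $\Lambda$ of $f(\vx_t)-f(\vz)$. Optimizing over $\vz\in\cX_g^*$, here and in \eqref{eq:fstep}, yields
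\begin{equation}\label{eq:nc}
|\cG(\vx_t)-u_t|\le\Lambda,\qquad u_{t+1}\le u_t-\gamma\cG(\vx_t)+\gamma R(t+1)^{-1/3}.
\end{equation}
Thus $u_{t+1}\le(1-\gamma)u_t+\gamma(\Lambda+R)$. As $\Delta\ge\max\{u_0,0\}$ and $(1-\gamma)^m\le1/(1+\gamma m)$, we get $u_m\le\Delta/(1+\gamma m)+\Lambda+R$.

Now sum the second inequality in \eqref{eq:nc} over the $p=T-1-m$ indices $m\le t\le T-2$, and add $\cG(\vx_{T-1})\le u_{T-1}+\Lambda$. Since $\gamma\sum_{t<T}(t+1)^{-1/3}\le\frac32$,
\[
(1+\gamma p)\,\cG(\vx_{t^*})\le u_m+\Lambda+\tfrac32R\le\frac{\Delta}{1+\gamma m}+11B_f\zeta_T.
\]
Finally, $1\ge2\gamma$ gives $(1+\gamma m)(1+\gamma p)\ge\gamma(T+1)=(T+1)^{1/3}$ and $1+\gamma p\ge\gamma(T+1-m)\ge\frac12(T+1)^{1/3}$. Dividing by $1+\gamma p$ completes the proof.\qed

\section{Proofs of the results for SBCGF}

\subsection{Proof of Lemma~\ref{lem:spider}}

If $\|Y\|\le b$, then Lemma~\ref{lem:pyth} holds with $3$ in place of $9$. Indeed, bounding the exponential by its chord gives $\E'e^{2\langle X,Y\rangle}\le\cosh(2b\|X\|)\le e^{2b^2\|X\|^2}$. So the left side of \eqref{eq:square} is at most $e^{(1+2b^2)\|X\|^2+b^2}$, and the proof ends as before with the scaling $a^2+3b^2=1$.

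Let $L$ be $L_f$, $L_g$ or $L_l$, according to the estimator. The error $\vv_t-h(\vx_t)$ is zero at a reset. Each later sample adds a term that is centered given all earlier samples and has norm at most $2LD\gamma/S$. There are at most $qS=S^2$ such terms between resets, so
\[
\|\vv_t-h(\vx_t)\|_\psi^2\le3S^2(2LD\gamma/S)^2\le(4LD\gamma)^2.
\]
Therefore $\|E_t^f\|_\psi\le4L_fD^2\gamma$ and $\|E_t^g\|_\psi\le4D(L_l+L_gD)\gamma$. By \eqref{eq:markov}, the total failure probability is at most $2T\cdot e\delta/(12T)<\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:fs}}

On the event of Lemma~\ref{lem:spider}, Lemma~\ref{lem:step} applies for all $t<T$. The remainder $r_t^g=r^g$ does not depend on $t$, and $r_t^f\le r:=5L_fD^2\zeta'\gamma$.

For the \textbf{lower level}, \eqref{eq:gstep} and induction give $g(\vx_t)-g(\vx_0)\le r^g$, which implies the stated bound.

For the \textbf{upper level} in case (i), let $\vz$ be whichever of $\vx_0$ and $\vx^*$ has the smaller value of $f$. Then \eqref{eq:fstep}, convexity and $(1-\gamma)^T\le1/T$ give
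\[
f(\vx_T)\le f(\vz)+\frac{f(\vx_0)-f(\vz)}{T}+r\le f^*+\frac{f(\vx_0)-f^*}{T}+r.
\]
In case (ii), optimizing \eqref{eq:fstep} over $\vz\in\cX_g^*$ gives $\gamma\cG(\vx_t)\le f(\vx_t)-f(\vx_{t+1})+\gamma r$. Sum over $t<T$ and divide by $\gamma T=\sqrt T$.\qed

\end{document}
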